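# Branch-length Estimation by Maximum Likelihood without a Benign Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-state symmetric character evolves on a known binary tree with $n$ leaves, flipping on each edge with probability of order $\delta$. All flip probabilities are fitted by maximum likelihood from $m$ samples at the leaves. We ask what happens to the estimate of one edge when $m$ stays fixed and the tree grows. For small $\delta$, the likelihood landscape breaks down: on every large tree, with high probability, the set of global maximizers has exponentially many connected components. The estimator nevertheless survives. Once $m\delta$ exceeds a constant, every global maximizer agrees on each edge with the classical efficient linear estimator, up to a root-mean-square error $O(1/m)$ that is uniform over all trees. Each branch estimate is therefore asymptotically normal and attains the Cramér–Rao variance, with no condition relating $m$ to $n$. Coordinate maximization confined to a box reaches the same accuracy in a number of sweeps independent of the tree.

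## 1. Introduction

Maximum likelihood estimation is usually justified through geometry. With enough samples, the empirical log-likelihood is concave near the true parameter and has a single maximizer there, which a Taylor expansion locates. When parameters far outnumber samples, this argument can fail. So can its conclusion, because many poorly fitted nuisance parameters may spoil the parameter of interest [11].

Clancy, Lyu and Roch [2] carried out the geometric argument for branch lengths in the Cavender–Farris–Neyman (CFN) model. For flip probabilities of order $\delta$, they prove strong concavity on a box around the truth using $(C/\delta)^{\operatorname{diam}(T)+8}$ samples. In [3] they suggest that a number logarithmic in $n$ should suffice. Either requirement grows with the tree. In phylogenetics, however, $m$ is the length of a gene or genome, and it does not increase as taxa are added. This leads to our question.

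> *Fix the number of samples. Does the maximum likelihood estimate of a given branch deteriorate as the tree around it grows?*

There is reason to think it might. With $m$ fixed, a positive fraction of the edges see no mutation, and fitted lengths can be exactly zero. A deep edge is observed through arbitrarily many layers of such errors, all fitted to the same data.

### 1.1 Contribution

Suppose that $\delta$ is small and $m\ge K/\delta$, where $K$ does not depend on the tree.

- (*Empirical likelihood landscape*, Thm. 3.2) With high probability, the set of global maximizers has at least $2^N$ connected components, where $N=n\delta e^{-Cm\delta}$.
- (*Statistical guarantee*, Thm. 3.3) All global maximizers nevertheless satisfy the classical first-order expansion on each edge, with remainder $O(1/m)$.
- (*Computational guarantee*, Thm. 3.4) After $k$ sweeps from any point of a box, confined coordinate maximization is within $O(1/m)+(C\delta)^k$ of every global maximizer on each edge.

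Errors are measured in root mean square. Since concavity is unavailable, the two guarantees are proved by a different route.

**Step 1.** Show that posterior messages tolerate a sparse set of arbitrary branch lengths.

**Step 2.** Show that the badly fitted edges of a global maximizer are sparse, since repairing a dense cluster would raise the likelihood.

**Step 3.** Clip the maximizer to the box, and linearize the likelihood equations in a norm that takes expectations before maximizing over edges.

### 1.2 Related Works

The closest work is [2], which builds on the population analysis in [3]. Under the sample size quoted above, it bounds the Euclidean error of the maximizer over a box by $C\sqrt{|E|/m}\,\log(|E|/\varepsilon)$, with failure probability $O(\varepsilon)$. Theorem 3.3 removes the tree from the sample requirement, treats unconfined maximizers, and identifies the leading error on each edge. Roch and Sly [12] show that maximum likelihood recovers the topology and discretized branch lengths from $O(\log n)$ samples in the Kesten–Stigum regime. Ho, Dinh, Matsen and Suchard [10] let the tree grow while estimating a single rate parameter.

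Steel [14] constructed four-leaf data with several global maximizers, and further examples appear in [1]. Simulations suggested that multiple maxima are rare on the true tree [13]. Theorem 3.2 shows that data drawn from the model contain many copies of a version of Steel's example, each producing an exact tie. For Gaussian latent trees, the population likelihood has a unique nontrivial stationary point [5].

Several of our tools have precedents. Lemma 4.2 develops the observation of Clancy, Lyu, Roch and Sly [4] that a corrupted message heals within a few levels. The entropy bound in Appendix C is close to Lemma 3 of Foroughmand-Araabi and Goliaei [7], who study worst-case approximation. We also use Peierls' argument, disagreement percolation [15], and a tree partition of the kind introduced by Frederickson [8].

## 2. The Branch-length Estimation Problem

### 2.1 Problem Statement

Let $T=(V,E)$ be a known tree with $n\ge4$ leaves, all other vertices having degree three. One vertex receives a uniform spin in $\{\pm1\}$. The spin changes across each edge $e$ independently with probability $p_e\in[0,1/2]$. This range covers all branch lengths from zero to infinity. In the notation of [2], $\theta_e=1-2p_e$.

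We draw $m$ independent configurations $\sigma^{(j)}$ with parameter $p^*$ and observe them on the leaf set $L$. Put
$$
\ell(p)=\frac1m\sum_{j=1}^m\log\mathbb P_p\big(\sigma_L=\sigma^{(j)}_L\big),
\qquad
\mathcal M=\operatorname*{arg\,max}_{p\in[0,1/2]^E}\ell(p).
$$
Let $\mathbf I=-\mathbb E\,\nabla^2\ell(p^*)$ be the Fisher information of one sample.

Throughout, $\hat p$ is an arbitrary element of $\mathcal M$ chosen as a function of the data. In a statement about one edge, it may be the worst maximizer for that edge.

## 3. Statement of Results

### 3.1 Assumptions

Write $x_e=p_e/(1-p_e)\in[0,1]$ for the odds of a flip. Fix $\kappa\ge1$. Let $A$ be a large constant depending only on $\kappa$, chosen in Appendix C.

**Definition 3.1** (Regular edges). An edge is *short* if $x_e<\delta/A$, *long* if $x_e>A\delta$, and *regular* otherwise. Let $B(p)$ be the set of short or long edges. The *box* is $\widehat\Theta=\{p:B(p)=\emptyset\}$.

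**A1** (Parameter regime). We have $p^*\in[\delta,\kappa\delta]^E$, $\delta\le\delta_0$ and $m\delta\ge K$. Here $\delta_0$ is sufficiently small and $K$ sufficiently large, depending only on $\kappa$.

### 3.2 Comments on Notation

Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. We set
$$M=m\delta,\qquad \tau=M^{-1/2},\qquad \beta=2A\delta .$$
For a random variable, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. For a random vector, $\|X\|_{r,\infty}=\max_e\|X_e\|_r$.

Two edges are adjacent if they share a vertex. This defines connected edge sets and a distance $d(e,f)$. At most $16^s$ connected sets of $s$ edges contain a given edge, and the same bound holds for vertices.

### 3.3 Empirical Maximum Likelihood Landscape

**Theorem 3.2** (Exponentially many global maximizers). *Assume A1. There is a constant $C$ such that, if $N:=n\delta e^{-Cm\delta}\ge1$, then with probability at least $1-e^{-N}$ the set $\mathcal M$ has at least $2^N$ connected components.*

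Thus, for fixed $\delta$ and large $n$, uniqueness of the maximizer requires at least order $\delta^{-1}\log n$ samples on every tree.

### 3.4 Statistical and Computational Guarantees

**Theorem 3.3** (Efficiency on each edge). *Assume A1. Then $\mathbf I$ is invertible, and for every edge $e$,*
$$
\big\|\hat p_e-p_e^*-(\mathbf I^{-1}\nabla\ell(p^*))_e\big\|_2\le\frac Cm,
\qquad
(\mathbf I^{-1})_{ee}=(1+O(\delta))\,p_e^*. \tag{1}
$$
*Consequently, with $s_e^2=(\mathbf I^{-1})_{ee}/m$,*
$$
\mathbb E(\hat p_e-p_e^*)^2=\big(1+O(M^{-1/2})\big)s_e^2,
$$
*and $(\hat p_e-p^*_e)/s_e$ is within $CM^{-1/3}$ of a standard normal in Kolmogorov distance.*

Relative error $\varepsilon$ on a given branch therefore costs $O(1/(\delta\varepsilon^2))$ samples, however deep the branch lies. Up to a factor $1+O(\delta)$, $s_e^2$ is the variance one would obtain by observing all hidden spins. Summing over edges gives a mean squared Euclidean error of $O(|E|\delta/m)$.

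The scale $m\asymp1/\delta$ is necessary when $\kappa>1$. Changing $p_e^*$ from $\delta$ to $\kappa\delta$ moves the law of the data by at most $\kappa m\delta$ in total variation.

Our last result concerns coordinate maximization [2, 9], confined to the box. A *sweep* visits each edge once, in any order. It replaces $p_e$ by a maximizer of $\ell$ over the regular values of that coordinate. Let $p^k$ be the vector after $k$ sweeps.

**Theorem 3.4** (Coordinate maximization). *Assume A1. For every $p^0\in\widehat\Theta$, every $k\ge1$ and every edge $e$,*
$$\|p^k_e-\hat p_e\|_2\le C/m+(C\delta)^k .$$

Hence the conclusions of Theorem 3.3 hold for $p^k$ after $O(\log m/\log(1/\delta))$ sweeps.

## 4. Sketch of Proofs

This section sets up the notation and states the main intermediate results. Complete proofs are in the appendices.

### 4.1 Posteriors and Messages

Let $F_j$ be the set of edges that flip in sample $j$. We encode a guess for the hidden spins by the set $S$ of internal vertices where it is wrong. Let $\partial S$ be the set of edges with exactly one end in $S$. The guess flips the edges of $F_j\triangle\partial S$, and we write $\xi_e$ for the indicator that it flips $e$. Then
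$$
\ell(p)=\frac1m\sum_j\log Z_j-\sum_e\log(1+x_e)-\log2,
\qquad Z_j=\sum_S\prod_e x_e^{\xi_e}. \tag{2}
$$
We only consider parameters with all $Z_j>0$. These include the maximizers. The posterior is $q_j(S)=Z_j^{-1}\prod_e x_e^{\xi_e}$.

Let $\Phi_e(p)=m^{-1}\sum_jq_j(\xi_e=1)$ be the EM map [6]. Differentiating (2) at $p_e>0$ gives the first identity below:
$$
\partial_e\ell(p)=\frac{\Phi_e(p)-p_e}{p_e(1-p_e)},
\qquad
\hat p_e=\min\{\Phi_e(\hat p),1/2\}. \tag{3}
$$
The second follows by optimality. When $\hat p_e=0$, both of its sides vanish.

For a directed edge $g=(v\to u)$, let $E_g$ consist of $g$ and all edges on the side of $v$. The *children* of $g$ are the other edges at $v$, directed into $v$. In a given sample, sum $\prod_{e\in E_g}x_e^{\xi_e}$ over guesses on the side of $v$. The *message* $r_g\in[0,\infty]$ is this sum with $u$ wrong, divided by the sum with $u$ right. It is a reparametrization of the magnetization used in [2].

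Let $\rho_v$ be the product of the children's messages, with $\rho_v=0$ at a leaf. The product $0\cdot\infty$ cannot occur, since $Z_j>0$. For regular $g\notin F_j$,
$$r_g=\frac{x_g+\rho_v}{1+x_g\rho_v}, \tag{4}$$
and for regular $g\in F_j$ the message is the reciprocal of this. In both cases $r_g\in[\delta/A,A/\delta]$.

**Definition 4.1.** Let $D\subseteq E$. A nonempty connected edge set $Y$ is *$D$-dense* if $|Y\cap D|\ge|Y|/14$. A directed edge $g$ is *$D$-exposed* if there is a $D$-dense set $Y$ with $g\in Y\subseteq E_g$.

**Lemma 4.2** (Robust messages). *If $g$ is neither $B(p)$-exposed nor $F_j$-exposed, then $r_g\le\beta$ in sample $j$. The probability that $g$ is $F_j$-exposed is at most $C_0\delta$, where $C_0\ge\kappa$ does not depend on $A$.*

One condition involves only the parameter, and the other only the flips. The lemma therefore applies to parameters fitted to the data.

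### 4.2 Sketch of the Proofs of Thms. 3.3 and 3.4

Let $\bar p$ be the coordinatewise projection of $\hat p$ onto $\widehat\Theta$.

**Proposition 4.3** (Localization). *For each edge $e$ there is an event $\mathcal U_e$, of probability at most $e^{-cM}$, outside which $e$ belongs to no $B(\hat p)$-dense set. Moreover, $\|\hat p_e-\bar p_e\|_2\le C\delta e^{-cM}$.*

The idea is to examine a dense set that is maximal under inclusion. Maximality makes the messages entering it reliable. An entropy bound then shows that it has few long edges, so it must have many short ones. Lengthening these increases the likelihood unless the data are atypical.

**Lemma 4.4** (Approximate fixed point). $\|\Phi(\bar p)-\bar p\|_{4,\infty}\le C\delta e^{-cM}$.

On the box, the derivative of $\Phi$ has expected absolute row sums $O(\delta)$. Some rows may be large when $n\gg m$, but the norm $\|\cdot\|_{r,\infty}$ requires no union bound over rows. Both theorems follow by expanding $\Phi$ in this norm.

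### 4.3 Sketch of the Proof of Thm. 3.2

Leaf patterns on edge-disjoint subtrees are independent, which bounds the likelihood by a product. Around a suitable pair of mutations, edges of length zero allow this bound to be attained in two ways. Every tree has order $n$ disjoint places where such a pair can occur.

## Conclusion

Uniqueness of the maximizer needs a sample size that grows with the tree, while efficient estimation of a given branch does not. Our proofs require small and comparable flip probabilities, as in [2], and the constants are far from practical. We do not know whether Theorem 3.3 has an analogue throughout the Kesten–Stigum regime, or whether Theorem 3.4 holds without confinement.

## References

1. B. Chor, M. Hendy, B. Holland, D. Penny. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. *Mol. Biol. Evol.* 17, 2000.
2. D. Clancy, H. Lyu, S. Roch. Sample complexity of branch-length estimation by maximum likelihood. ICML 2025, arXiv:2507.22038.
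3. D. Clancy, H. Lyu, S. Roch. Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.
4. D. Clancy, H. Lyu, S. Roch, A. Sly. Likelihood-based root state reconstruction on a tree: sensitivity to parameters and applications. arXiv:2501.13208.
5. Y. Dagan, C. Daskalakis, A. V. Kandiros. EM's convergence in Gaussian latent tree models. arXiv:2211.11904.
6. A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.
7. M.-H. Foroughmand-Araabi, S. Goliaei. Small maximum likelihood on fixed Cavender–Farris–Neyman trees. arXiv:2611.15784.
8. G. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.* 14, 1985.
9. S. Guindon, O. Gascuel. A simple, fast, and accurate algorithm to estimate large phylogenies by maximum likelihood. *Syst. Biol.* 52, 2003.
10. L. Ho, V. Dinh, F. Matsen, M. Suchard. On the convergence of the maximum likelihood estimator for the transition rate under a 2-state symmetric model. arXiv:1903.03919.
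11. J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.
12. S. Roch, A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Relat. Fields* 169, 2017.
13. J. Rogers, D. Swofford. Multiple local maxima for likelihoods of phylogenetic trees: a simulation study. *Mol. Biol. Evol.* 16, 1999.
14. M. Steel. The maximum likelihood point for a phylogenetic tree is not unique. *Syst. Biol.* 43, 1994.
15. J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152, 1993.

---

# Supplementary Material

We use the following standard bounds for a sum $X$ of independent $[0,1]$-valued variables.

- If $\mathbb EX\le\mu$ and $\mu\ge1$, then $\mathbb P(X>2\mu)\le e^{-\mu/3}$ and $\|X\|_8\le C\mu$.
- If $\mathbb EX\ge\mu$, then $\mathbb P(X<\mu/2)\le e^{-\mu/8}$.

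## A. Robustness of messages

Given $D\subseteq E$, define the *load* of a directed edge recursively by
$$
\lambda(g)=6\quad(g\in D),
\qquad
\lambda(g)=\Big(\sum_{g'\text{ child of }g}\lambda(g')-1\Big)_+\quad(g\notin D).
$$

**Lemma A.1.** *Suppose $D\supseteq B(p)\cup F_j$.*

*(i) If $g\notin D$, then $r_g\le\beta^{1-\lambda(g)/2}$. In particular, $\lambda(g)=0$ implies $r_g\le\beta$.*

*(ii) If $D\cap E_g\subseteq B(p)\cup F_j$ and $g$ is neither $B(p)$-exposed nor $F_j$-exposed, then $\lambda(g)=0$.*

*Proof.* (i) We use induction on $|E_g|$. If $g$ has no children, then $r_g=x_g\le\beta$. If a child lies in $D$, then $\lambda(g)\ge5$, and $r_g\le A/\delta\le\beta^{-3/2}$ for small $\delta$.

Otherwise the children's loads sum to at most $\lambda(g)+1$. By (4) and $\beta\le1/4$,
$$r_g\le\beta/2+\beta^{2-(\lambda(g)+1)/2}\le\beta^{1-\lambda(g)/2}.$$

(ii) If $\lambda(g)>0$, there is a connected $Y$ with $g\in Y\subseteq E_g$ and $\lambda(g)=7|Y\cap D|-|Y|$. Indeed, take $Y=\{g\}$ when $g\in D$. Otherwise join $g$ to the corresponding sets of its children of positive load. Then $|Y\cap D|>|Y|/7$, so $Y$ is $B(p)$-dense or $F_j$-dense. ∎

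*Proof of Lemma 4.2.* Apply Lemma A.1 with $D=B(p)\cup F_j$. The probability of $F_j$-exposure is at most $\sum_{s\ge1}16^s2^s(\kappa\delta)^{\lceil s/14\rceil}\le C_0\delta$. ∎

## B. Partitioning a subtree

Fix $R=2^{29}$. For a connected set $W$ of $s$ edges, let $\mathrm{In}(W)$ be the edges outside $W$ that are adjacent to it, directed into $W$. Counting degrees gives $|\mathrm{In}(W)|\le s+3\le4s$. The set $W$ and the sets $E_g$, $g\in\mathrm{In}(W)$, partition $E$.

**Lemma B.1.** *Root $W$ at a vertex of degree one in $W$. One can mark at most $2s/R$ edges and partition the rest into at most $4s/R+1$ connected pieces, so that:*

1. *Each piece has fewer than $R$ edges and a single top edge, whose parent is marked or absent.*
2. *Every child in $W$ of an edge of a piece belongs to that piece, with at most one exception per piece, which is marked.*

*Proof.* Process the edges from the bottom up. Let $P_g$ consist of $g$ and the unmarked edges reached from it by descending through unmarked edges. Mark $g$ if $|P_g|\ge R$, or if at least two marked edges are children of edges of $P_g$.

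The sets $P_g$ of marked edges are disjoint, so there are at most $s/R$ marks of the first kind. Consider the forest of marked edges ordered by descent. Its leaves are of the first kind, and marks of the second kind have at least two children. So there are at most $s/R$ of these as well.

The pieces are the sets $P_g$ with $g$ unmarked and its parent marked or absent. There are at most two for each mark, and at most one more at the root. ∎

The *contacts* of a piece are the edges of $W$ outside it that are adjacent to it. There are at most three: the parent and sibling of its top edge, and the exceptional child. Each contact is marked or adjacent to a marked edge.

Two pieces can meet only at a vertex whose three edges all lie in $W$. Hence no edge of $\mathrm{In}(W)$ is adjacent to two pieces. We fix one such partition for every $W$.

## C. Localization of the global maximizers

We prove Proposition 4.3 with $A=(12800\,C_0R)^2$. Any larger constant also works.

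### C.1 Unlucky sets

Fix a connected set $W$ of $s$ edges, and put
$$X_W=\sum_j\Big(|W\cap F_j|+\#\{g\in\mathrm{In}(W):g\text{ is }F_j\text{-exposed}\}\Big).$$
This is a sum of independent indicators with mean at most $5C_0Ms$.

Let $f$ be an edge in a piece $P$. Call $(f,j)$ *clean* if $F_j\cap P=\{f\}$ and no edge of $\mathrm{In}(W)$ adjacent to $P$ is $F_j$-exposed. This has probability at least $\delta(1-5RC_0\delta)\ge\delta/2$. Such events are independent across samples and across distinct pieces, because they depend on disjoint sets of flips.

A *transversal* is a set of at least $s/(25R)$ edges lying in distinct pieces. Call $W$ *unlucky* if either of the following holds:

- $X_W>10C_0Ms$;
- some transversal $\Gamma$ has fewer than $Ms/(100R)$ clean pairs $(f,j)$ with $f\in\Gamma$.

There are at most $2^s$ transversals, so
$$\mathbb P(W\text{ is unlucky})\le2^{s+1}e^{-Ms/(400R)}. \tag{5}$$

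For the next two lemmas, let $W$ be a $B(\hat p)$-dense set that is maximal under inclusion. No $g\in\mathrm{In}(W)$ is $B(\hat p)$-exposed, since a dense set witnessing this could be added to $W$. In particular, each such $g$ is regular. By Lemma 4.2, in sample $j$,
$$0<r_g\le A/\delta,\qquad\text{and}\qquad r_g\le\beta\ \text{ unless $g$ is $F_j$-exposed}. \tag{6}$$

### C.2 Long edges

**Lemma C.1.** $\displaystyle\sum_{f\in W:\ \hat p_f\ge\delta}\sqrt{\hat p_f/\delta}\le12\,(X_W/M+s)$.

*Proof.* Let $V_W$ be the internal vertices of $T$ that are ends of edges of $W$. Hold the parameters outside $W$ fixed at $\hat p$. The likelihood of sample $j$ is then a positive constant times
$$
\mathcal L_j(p)=\sum_{S\subseteq V_W}\ \prod_{f\in W}p_f^{\xi_f}(1-p_f)^{1-\xi_f}\prod_{g\in\mathrm{In}(W)}r_g^{\eta_g},
$$
where $\eta_g$ indicates that the head of $g$ lies in $S$.

Under the posterior at $\hat p$, let $H_j$ be the entropy of $S\cap V_W$. Let $a_{jf}$ and $b_{jg}$ be the means of $\xi_f$ and $\eta_g$. With $0\log0=0$,
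$$
\log\mathcal L_j(\hat p)=H_j+\sum_f\big[a_{jf}\log\hat p_f+(1-a_{jf})\log(1-\hat p_f)\big]+\sum_gb_{jg}\log r_g .
$$

Root the tree $W\cup\mathrm{In}(W)$ at a vertex of degree one. Every vertex of $V_W$ has a left and a right child edge. The bits $\xi,\eta$ on the left edges determine $S\cap V_W$ from the bottom up, and so do those on the right edges. Writing $h$ for binary entropy, we obtain
$$H_j\le\tfrac12\sum_fh(a_{jf})+\tfrac12\sum_gh(b_{jg}).$$

Now average over $j$. By (3), the bracket averages to $-h(\hat p_f)$. By concavity and (3), $h(a_{jf})$ averages to at most $h(\hat p_f)$. Also $h(b)+b\log r\le\log(1+r)$ for every $b\in[0,1]$. Hence
$$
\frac1m\sum_j\log\mathcal L_j(\hat p)\le-\frac12\sum_{f\in W}h(\hat p_f)+\frac1m\sum_j\sum_g\log(1+r_g).
$$

By optimality, the left side is at least its value when $p_f=\delta$ throughout $W$. Keeping only the term $S=\emptyset$ bounds that value below by
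$$-\frac{\log(1/\delta)}m\sum_j|W\cap F_j|-2\delta s .$$
Using (6), and taking $\delta$ small in terms of $A$, we conclude that
$$\tfrac12\sum_{f\in W}h(\hat p_f)\le2\delta\log(1/\delta)\,(X_W/M+s).$$

Finally, let $\delta\le p\le1/2$ and $u=p/\delta$. Then
$$\log(1/\delta)\le(1+\log_2u)\log(1/p)\le3\sqrt u\,\log(1/p).$$
So $h(p)\ge p\log(1/p)\ge\frac13\sqrt u\,\delta\log(1/\delta)$, which proves the lemma. ∎

### C.3 Short edges

**Lemma C.2.** *The set $W$ is unlucky.*

*Proof.* Suppose it is not. A long edge has $\hat p_f>A\delta/2$, so by Lemma C.1 the set $W$ has at most $200C_0s/\sqrt A$ long edges. The pieces containing them cover at most $s/64$ edges. At most $2^{22}\cdot2s/R=s/64$ edges lie within distance 20 of a mark.

Since $W$ is dense and $\frac1{14}-\frac1{32}>\frac1{25}$, at least $s/25$ short edges avoid both of these sets. Choose a transversal $\Gamma$ among them.

Add $t\in[0,2\delta/A]$ to the odds of every short edge of $W$, and call the resulting odds $x(t)$. For $t\ge\delta/A$, the modified odds lie in $[\delta/A,3\delta/A]$, so these edges are regular. We claim that, for such $t$ and every clean pair $(f,j)$ with $f\in\Gamma$,
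$$q_j(\xi_f=1)\ge1/2\quad\text{under }x(t). \tag{7}$$

Let $P$ be the piece containing $f$. Let $D$ consist of $F_j$, the edges that are not regular under $x(t)$, and the contacts of $P$. Direct all other edges toward $f$. The edges of $P\setminus\{f\}$ are not in $D$. The edges of $\mathrm{In}(W)$ adjacent to $P$ have load zero by Lemma A.1(ii). The contacts have load 6.

For $g\in P\setminus\{f\}$, let $k$ be the number of contacts in $E_g$, and let $d$ be the distance from $g$ to the nearest of them. Induction in the load recursion gives $\lambda(g)=0$ if $k=0$, and $\lambda(g)\le(6k-d)_+$ otherwise. We have $k\le3$, and all contacts are at distance at least 20 from $f$. So every edge adjacent to $f$ has load zero.

By Lemma A.1(i), the message products at the two ends of $f$ satisfy $\rho_u,\rho_v\le\beta^2$. Since $f\in F_j$, the posterior odds of $\xi_f=1$ are
$$\frac{x_f(t)(1+\rho_u\rho_v)}{\rho_u+\rho_v}\ge\frac{\delta/A}{2\beta^2}\ge1 .$$
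This proves (7).

Each $Z_j$ is nondecreasing in $t$. For $t>0$ we have $\frac d{dt}\log Z_j=\sum_fq_j(\xi_f=1)/x_f(t)$, summed over the modified edges. Integrate over $[\delta/A,2\delta/A]$. By (7), each clean pair contributes at least $1/6$, so $\sum_j\log Z_j$ increases by at least $Ms/(600R)$.

Between $t=0$ and $t=2\delta/A$, the term $m\sum_e\log(1+x_e)$ increases by at most $2Ms/A$. As $A>1200R$, equation (2) shows that $\ell$ increases strictly. This contradicts $\hat p\in\mathcal M$. ∎

*Proof of Proposition 4.3.* Let $\mathcal U_e$ be the event that $e$ lies in an unlucky set. Summing (5) over $W\ni e$ gives $\mathbb P(\mathcal U_e)\le e^{-cM}$ for $M\ge K$. Every dense set extends to a maximal one, so Lemma C.2 gives the first assertion.

If $\hat p_e\ne\bar p_e$, then $\{e\}$ is dense. Thus $e$ lies in a maximal dense set $W$, which is unlucky. Lemma C.1 gives $|\hat p_e-\bar p_e|\le C\delta(X_W/M+|W|)^2$. By Cauchy–Schwarz, (5) and $\|X_W\|_8\le CM|W|$,
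$$
\mathbb E(\hat p_e-\bar p_e)^2\le C\delta^2\sum_{s\ge1}16^ss^4\,2^{(s+1)/2}e^{-Ms/(800R)}\le C\delta^2e^{-cM}.\qquad∎
$$

## D. Decay of posterior correlations

Let $T'$ be a binary tree whose edges are *flagged* independently, each with probability at most $C_0\delta$. Call edge weights $y$ *admissible* if they all lie in $[\delta/A,A/\delta]$ and $y_e\le\beta$ on unflagged edges. On sets of internal vertices, define the probability measure
$$\mu_y(S)\propto\prod_{e\in\partial S}y_e.$$
For $p\in\widehat\Theta$, the posterior $q_j$ has this form. The flagged set is $F_j$, with $y_e=1/x_e$ on $F_j$ and $y_e=x_e$ elsewhere.

For a path $\pi$ of internal vertices, put
$$Q_\pi=\sup_{y\text{ admissible}}(\mu_y\otimes\mu_y)(\pi\subseteq S\triangle S').$$
This is a function of the flags alone.

**Lemma D.1.** *If $\pi$ has $k\ge1$ vertices, then $\mathbb EQ_\pi\le C\delta^2\,2^{-32k}$.*

*Proof.* A connected set $U$ of internal vertices has $|\partial U|=|U|+2$. Deleting $U$ from $S$ shows that
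$$\mu_y(U\text{ is a component of }S)\le\min\Big\{1,\prod_{e\in\partial U}y_e\Big\}.$$
Take the supremum over $y$ and then the expectation. For $|U|=1$, separating the cases of zero, one and several flags gives
$$\beta^3+3C_0A\beta^2+3(C_0\delta)^2\le C\delta^2.$$
For $|U|\ge2$, use $\min\{1,a\}\le\sqrt a$ and independence to get $(C\sqrt\delta)^{|U|+2}$. Summing over sets $U$ containing the first vertex of $\pi$ yields $\mathbb EQ_\pi\le C\delta^2$. This settles $k\le16$.

For larger $k$, let $U\supseteq\pi$ be the component of $S\cup S'$ containing $\pi$. There are at most $3^{|U|}$ choices of $(S\cap U,S'\cap U)$. Deleting $U$ from both sets bounds the probability of each choice by
$$\min\Big\{1,\prod_{e\in\partial(S\cap U)}y_e\prod_{e\in\partial(S'\cap U)}y_e\Big\}.$$
Each edge of $\partial U$ occurs once or twice in the product. Each edge inside $U$ occurs at most twice.

Bound the minimum by the fourth root of the product. A flagged edge then contributes at most $(A/\delta)^{1/2}$. An unflagged edge contributes at most $\beta^{1/4}$ on $\partial U$ and at most $1$ inside $U$. So the expected factor is at most $C\delta^{1/4}$ on $\partial U$ and at most $2$ inside. Summing over $U$ gives $\mathbb EQ_\pi\le(C\delta^{1/4})^k$. For $k>16$ and small $\delta$, this is at most $\delta^22^{-32k}$. ∎

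Say that $\pi$ *leads from* an edge set $E_1$ *to* an edge set $E_2$ if, at each vertex of $\pi$, the branches meeting $E_2$ contain no edge of $E_1$ and no earlier vertex of $\pi$. Let $X,Y\in[-1,1]$ be functions of $\partial S\cap E_1$ and $\partial S\cap E_2$, respectively. Then, for admissible $y$,
$$|\operatorname{Cov}_{\mu_y}(X,Y)|\le2Q_\pi. \tag{8}$$

To see this, write the covariance as $\frac12\mathbb E(X-X')(Y-Y')$ for two independent copies. If the copies agree somewhere on $\pi$, take the first such vertex and exchange the copies on its branches meeting $E_2$. This is a measure-preserving involution that fixes $X-X'$ and negates $Y-Y'$. So only the event $\pi\subseteq S\triangle S'$ contributes.

We also need a moment bound. Let $X_j$ be i.i.d. with $|X_j|\le C$ and $\mathbb E|X_j|\le C\delta a$, where $a\le1$. The fourth central moment of their average is at most $C(\delta a/m^3+\delta^2a^2/m^2)$. Therefore
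$$\Big\|\frac1m\sum_jX_j-\mathbb EX_1\Big\|_4\le C\delta\tau a^{1/4}. \tag{9}$$

**Lemma D.2.** *There are random variables $\Lambda_{ef}$ and $\Lambda_{efg}$, bounding $|\partial_f\Phi_e|$ and $|\partial_f\partial_g\Phi_e|$ throughout $\widehat\Theta$, such that for every $e$,*
$$\sum_f\mathbb E\Lambda_{ef}\le C\delta,\qquad\sum_f\|\Lambda_{ef}-\mathbb E\Lambda_{ef}\|_4\le C\tau,$$
$$\sum_{f,g}\mathbb E\Lambda_{efg}\le C,\qquad\sum_{f,g}\|\Lambda_{efg}-\mathbb E\Lambda_{efg}\|_4\le C\tau/\delta.$$
*Moreover, with $J_{ef}=\mathbb E\,\partial_f\Phi_e(p^*)$,*
$$\sum_f\|\partial_f\Phi_e(p^*)-J_{ef}\|_4\le C\tau,\qquad\|\Phi_e(p^*)-p_e^*\|_4\le C\delta\tau,\qquad\Big\|\sup_{\widehat\Theta}\Phi_e\Big\|_8\le C\delta.$$

*Proof.* Write $\nu_f=p_f(1-p_f)$, which is of order $\delta$ on the box, and $\phi=q_j(\xi_e=1)$. Then
$$
\partial_f\phi=\frac{\operatorname{Cov}(\xi_e,\xi_f)}{\nu_f},
\qquad
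\partial_f\partial_g\phi=\frac{\operatorname{Cum}(\xi_e,\xi_f,\xi_g)}{\nu_f\nu_g}-\mathbf 1_{f=g}\frac{(1-2p_f)\operatorname{Cov}(\xi_e,\xi_f)}{\nu_f^2},
$$
where $\operatorname{Cum}$ is the posterior mean of the product of the three centered variables.

For $e\ne f$, apply (8) to the path of $d(e,f)$ vertices between them. The variance and third central moment of $\xi_e$ are bounded in absolute value by the sum of $Q_{(w)}$ over the internal ends $w$ of $e$.

For three edges that are not all equal, take two at the largest distance $t$. Cut the path between them where the third edge joins it. One part has at least $t/2$ vertices and leads from two of the edges to the remaining one. The cumulant is the covariance of the remaining indicator with the product of the other two centered indicators, so (8) applies. Note that $t\ge(d(e,f)+d(e,g))/2$.

Thus $\delta|\partial_f\phi|$ and $\delta^2|\partial_f\partial_g\phi|$ are dominated on the box by functions of $F_j$ bounded by $C$. By Lemma D.1, their means are at most
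$$C\delta^22^{-32d(e,f)}\qquad\text{and}\qquad C\delta^22^{-8d(e,f)-8d(e,g)}.$$
Let $\Lambda_{ef}$ and $\Lambda_{efg}$ be their averages over $j$, divided by $\delta$ and $\delta^2$ respectively. At most $2^{d+1}$ edges lie at distance $d$ from $e$. Summing these means and the bounds (9) proves the first five estimates.

At $p^*$, the variable $\phi$ is the conditional probability of a flip on $e$ given the leaves. So $\mathbb E\phi=p_e^*$, and (9) gives the sixth estimate. The mean value theorem then gives $\mathbb E\sup_{\widehat\Theta}\phi\le C\delta$. The last estimate follows from the eighth-moment bound for sums. ∎

Let $p,p'\in\widehat\Theta$ depend arbitrarily on the data. We have $|\Phi_e(p)-\Phi_e(p')|\le\sum_f\Lambda_{ef}|p_f-p'_f|$. Split each $\Lambda_{ef}$ into its mean and its fluctuation. For the fluctuation, use either $|p_f-p_f'|\le A\delta$ or Hölder's inequality. This gives
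$$\|\Phi_e(p)-\Phi_e(p')\|_4\le C\delta\|p-p'\|_{4,\infty}+C\delta\tau, \tag{10}$$
$$\|\Phi_e(p)-\Phi_e(p')\|_2\le C\delta\|p-p'\|_{2,\infty}+C\tau\|p-p'\|_{4,\infty}. \tag{11}$$

## E. Proofs of the statistical and computational guarantees

*Proof of Lemma 4.4.* Fix $e$. Let $T'$ be the binary tree formed by the edges within distance $t=\lfloor c_1M\rfloor\ge1$ of $e$. Let $\mathcal G$ be the event that no $\mathcal U_f$ with $f\in T'$ occurs. For small enough $c_1$, a union bound gives $\mathbb P(\mathcal G^c)\le Ce^{-cM}$.

Call the edges at distance exactly $t$ the *rim*, and direct them toward $e$. In sample $j$, flag a rim edge if it is $F_j$-exposed. Flag any other edge of $T'$ if it lies in $F_j$. These flags are independent.

Work on $\mathcal G$. All edges of $T'$ are regular under $\hat p$, and no rim edge is $B(\hat p)$-exposed. Under either $\hat p$ or $\bar p$, the posterior on the internal vertices of $T'$ is therefore some $\mu_y$, with $y_g=r_g$ on the rim. The two weight vectors agree off the rim, and both are admissible by Lemma 4.2.

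Interpolate linearly in $\log y$, which preserves admissibility. The derivative of $\mu_y(\xi_e=1)$ in $\log y_g$ is $\operatorname{Cov}(\xi_e,\mathbf 1_{g\in\partial S})$. By (8), the two values of $q_j(\xi_e=1)$ differ by at most
$$\Xi_j=\min\Big\{1,\ 4\log(A/\delta)\sum_{g\in\text{rim}}Q_{\pi(e,g)}\Big\},$$
where $\pi(e,g)$ is the path between $e$ and $g$.

The variables $\Xi_j$ are defined without reference to $\mathcal G$ and are i.i.d. Lemma D.1 gives
$$\mathbb E\Xi_j\le C\delta^2\log(1/\delta)\,2^{-31t}\le C\delta e^{-cM}.$$
On $\mathcal G$, equation (3) gives $\bar p_e=\hat p_e=\Phi_e(\hat p)$. Hence
$$
|\Phi_e(\bar p)-\bar p_e|\le\frac1m\sum_j\Xi_j+\mathbf 1_{\mathcal G^c}\Big(A\delta+\sup_{\widehat\Theta}\Phi_e\Big).
$$
Bound the first term by (9). Bound the second by Hölder's inequality and the last estimate of Lemma D.2. ∎

*Proof of Theorem 3.3.* Put $\Delta=\bar p-p^*$, so that
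$$\Delta=[\bar p-\Phi(\bar p)]+[\Phi(\bar p)-\Phi(p^*)]+[\Phi(p^*)-p^*]. \tag{12}$$
Lemma 4.4, (10) and Lemma D.2 give $\|\Delta\|_{4,\infty}\le C\delta\|\Delta\|_{4,\infty}+C\delta\tau$. Hence $\|\Delta\|_{4,\infty}\le C\delta\tau$.

By Taylor's theorem on the box,
$$
|\Phi_e(\bar p)-\Phi_e(p^*)-(J\Delta)_e|\le\sum_f|\partial_f\Phi_e(p^*)-J_{ef}|\,|\Delta_f|+\sum_{f,g}\Lambda_{efg}|\Delta_f\Delta_g|.
$$
The first sum has $L^2$ norm at most $C\delta\tau^2$. In the second, the means of $\Lambda_{efg}$ contribute at most $C(\delta\tau)^2$. The fluctuations contribute at most $C(\tau/\delta)(\delta\tau)(A\delta)$.

Since $\delta\tau^2=1/m$ and $\delta e^{-cM}\le C/m$, equation (12) yields
$$\big\|(\mathrm{Id}-J)\Delta-(\Phi(p^*)-p^*)\big\|_{2,\infty}\le C/m. \tag{13}$$

Let $\mathbf D=\operatorname{diag}(p_e^*(1-p_e^*))$. By (3), $\Phi(p^*)-p^*=\mathbf D\nabla\ell(p^*)$. Differentiating (3) and using $\mathbb E\nabla\ell(p^*)=0$ gives $\mathrm{Id}-J=\mathbf D\mathbf I$.

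The absolute row sums of $J$ are at most $C\delta\le1/2$. So $(\mathrm{Id}-J)^{-1}$ exists, has absolute row sums at most 2, and has diagonal entries $1+O(\delta)$. Thus $\mathbf I^{-1}=(\mathrm{Id}-J)^{-1}\mathbf D$. Apply $(\mathrm{Id}-J)^{-1}$ in (13), and replace $\bar p$ by $\hat p$ using Proposition 4.3. This proves (1).

The linear term in (1) is the average over $j$ of
$$\sum_f\big((\mathrm{Id}-J)^{-1}\big)_{ef}\big(q_j(\xi_f=1)-p_f^*\big),$$
with posteriors taken at $p^*$. These variables are i.i.d., centered and bounded by 2. Their variance is $(\mathbf I^{-1})_{ee}\asymp\delta$.

The remainder in (1) has $L^2$ norm at most $C\tau s_e$, which gives the mean squared error. By the Berry–Esseen theorem, the standardized linear term is within $C\tau$ of a standard normal. By Markov's inequality, the standardized remainder exceeds $\tau^{2/3}$ in absolute value with probability at most $C\tau^{2/3}$. The Kolmogorov bound follows. ∎

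*Proof of Theorem 3.4.* Let $p^{k,e}$ be the vector just after edge $e$ is updated in sweep $k$. By (3) and first-order optimality, $p^k_e$ is the projection of $\Phi_e(p^{k,e})$ onto the interval of regular values. Hence
$$|p^k_e-\bar p_e|\le|\Phi_e(p^{k,e})-\Phi_e(\bar p)|+|\Phi_e(\bar p)-\bar p_e|.$$
Each coordinate of $p^{k,e}$ comes from $p^k$ or $p^{k-1}$. Put $a_k=\|p^k-\bar p\|_{4,\infty}$ and $b_k=\|p^k-\bar p\|_{2,\infty}$. Then (10), (11) and Lemma 4.4 give
$$a_k\le C\delta(a_k+a_{k-1})+C\delta\tau,$$
$$b_k\le C\delta(b_k+b_{k-1})+C\tau(a_k+a_{k-1})+C/m .$$
We have $a_0,b_0\le A\delta$. The first recursion gives $a_k\le(C\delta)^{k+1}+C\delta\tau$. The second then gives $b_k\le C\delta b_{k-1}+(C\delta)^k+C/m$. Iterating and enlarging $C$, we get $b_k\le(C\delta)^k+C/m$. Proposition 4.3 again lets us replace $\bar p$ by $\hat p$. ∎

## F. Proof of the landscape theorem

A *comb* is a path $v_0,\dots,v_7$ together with the six entire subtrees hanging off it at $v_1,\dots,v_6$. These subtrees are its *teeth*, numbered 1 to 6. The *stem* of tooth $i$ is its edge at $v_i$.

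**Every large tree has many small combs.** Suppose $s=|E|\ge2R$, and apply Lemma B.1 to $W=E$. The marks and the pieces with fewer than $R/10$ edges cover at most $s/2$ edges. So at least $s/(2R)$ pieces have $R/10$ or more edges.

Each such piece contains a comb. If it has an exceptional child, and the path from its top vertex to that child has at least seven edges, use the first seven. Otherwise the piece consists of at most six path edges and at most six entire pendant subtrees. One of these subtrees has more than $2^8$ edges, so it contains a descending path of seven edges. We obtain at least $n/(2R)$ edge-disjoint combs, each with fewer than $R$ edges.

**Many combs are active.** Call a comb *active* if exactly two flips occur on it in the whole data set: one on $v_2v_3$ and one on stem 4, both in the same sample. These events are independent across combs. Each has probability at least
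$$m\delta^2(1-\kappa\delta)^{Rm}\ge\delta e^{-2\kappa RM}.$$
Take $C$ large in the definition of $N$. Then $N\ge1$ implies $s\ge2R$, and the number $k$ of active combs has mean at least $8N$. So $k\ge N$ with probability at least $1-e^{-N}$. It remains to show that $\mathcal M$ has at least $2^k$ components.

In an active comb, all leaves of teeth 1, 2, 4 carry one sequence of $m$ spins. All leaves of teeth 3, 5, 6 carry another. The two sequences differ in exactly one sample. Choose a leaf $z_i$ in tooth $i$.

**An upper bound on the likelihood.** For each active comb, delete $v_2,\dots,v_5$ with their teeth, and prune teeth 1 and 6 to the paths ending at $z_1$ and $z_6$. Let $T_0,\dots,T_k$ be the remaining components.

Draw $m$ fresh samples from a parameter $p$. Say that a set of leaves *matches* if its spins equal the observed ones up to a global sign in each sample. The probability that $L$ matches is $2^me^{m\ell(p)}$.

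Let $\mathcal E$ be the event that the leaves of $T$ in each $T_i$ match, and that each pair $\{z_2,z_3\}$ and $\{z_4,z_5\}$ matches. These conditions concern flips on edge-disjoint subtrees, so they are independent. Hence
$$2^me^{m\ell(p)}\le\mathbb P_p(\mathcal E)\le\omega^{2k}\prod_i\omega_i. \tag{14}$$
Here $\omega_i$ is the largest matching probability for $T_i$, and $\omega=\max_aa(1-a)^{m-1}$, attained at $a=1/m$.

**The bound is attained in $2^k$ ways.** Choose optimal parameters on each $T_i$. There the path from $z_1$ to $v_0$ has inner vertices of degree two, so only its overall flip probability matters. Put all of that probability on $v_0v_1$. Likewise put all the flip probability between $z_6$ and $v_7$ on $v_6v_7$.

Give every other edge of an active comb probability zero, except for one of the following two pairs, whose edges receive $1/m$:
$$\{v_2v_3,\ \text{stem }4\}\qquad\text{or}\qquad\{\text{stem }3,\ v_4v_5\}.$$
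Under either choice, all leaves of the comb match when both chosen edges flip in exactly the distinguished sample. This has probability $\omega^2$. The leaves $z_1$ and $z_6$ link the combs to the components $T_i$, so $L$ matches whenever all the combs and components do. Thus all $2^k$ choices attain the bound (14) and belong to $\mathcal M$.

**These maximizers lie in different components.** At any maximizer, both inequalities in (14) are equalities. Fix an active comb. Let $\alpha_2$ and $\alpha_3$ be the probabilities that the spin at $v_3$ differs from those at $z_2$ and $z_3$, respectively. They are not both zero, because the observed sequences at $z_2$ and $z_3$ differ.

Suppose both are positive. Take a flip configuration of positive probability on which $L$ matches. In one sample, toggle an edge of positive flip probability on each of the paths from $v_3$ to $z_2$ and to $z_3$. The new configuration has positive probability and lies in $\mathcal E$. But $L$ no longer matches, since the relative sign of $z_3$ and $z_4$ has changed. This contradicts equality in (14).

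So exactly one of $\alpha_2,\alpha_3$ vanishes at each point of $\mathcal M$. The continuous function $\alpha_2-\alpha_3$ therefore has constant sign on each component of $\mathcal M$. The two choices above give it opposite signs. Hence the $2^k$ maximizers lie in distinct components, which proves Theorem 3.2. ∎
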